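# Transitions between extensively many spatial maps in an attractor neural network: exact exponents and storage boundary at small load and moderate noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Monte Carlo dynamics of the Monasson–Rosay network, in which $N$ binary place cells with mean activity $f$ store $\alpha N$ randomly remapped 1D or 2D environments. We assume that the temperature exceeds $f\lambda_*$, where $\lambda_*$ is the largest nonconstant Fourier coefficient of the coupling kernel. The load $\alpha>0$ is independent of $N$ and lies below a constant that we do not compute. We prove that the mountain passes of the replica-symmetric free energy then give the exact exponential order of the transition rates and of the mixing time. The activity can stay localized in one map alone for an exponentially long time if and only if this free energy has a localized well. For the parameters of the original study in 1D, both predicted switching mechanisms occur. Near the melting temperature, no route is cheaper than dissolving the clump of activity. At lower noise, there is a clump whose transitions pass through states localized in two maps at once.

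## I. Introduction

A hippocampal place cell fires when the animal visits a particular region of its environment [1]. These regions are redrawn, apparently at random, when the environment changes [2]. One population of cells therefore carries many maps, and recordings show that its activity can jump abruptly from one map to another [3].

Attractor networks account for this by adding the Hebbian contributions of all maps in a single synaptic matrix [4]. Monasson and Rosay [5] introduced a version with $N$ binary cells and $\alpha N$ maps, and computed its phase diagram by the replica method. They found a "clump" phase, in which the activity is localized in one map, and singled out the dynamics as the main open question. They later studied the motion of the clump [6] and applied nucleation theory to the replica-symmetric (RS) free energy [7]. This led them to predict two ways of switching maps, one through a mixed state and one through a dissolving clump.

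These predictions rest on a strong hypothesis. The RS free energy measures the weight of the configurations with a given activity profile, but does not say whether they communicate. At extensive load the cross-talk is a spin-glass interaction with energy of order $N$, and it could create barriers that no profile detects. Transition rates would then be wrong by exponential factors, and memory could survive where the RS clump has disappeared.

Here we prove that there are no such barriers, provided that the noise exceeds an explicit threshold and that the load is small but extensive. Section II defines the model and states this assumption. Section III gives the weight of a profile and shows that its configurations communicate. Section IV deduces the transition rates, the mixing time from the worst initial configuration, and a necessary and sufficient condition for storage. Section V establishes the two switching mechanisms, and Section VI discusses earlier work. The technical estimates are proved in the Appendices.

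## II. The model

### A. Definition

Space is the torus $\mathbb T=(\mathbb R/\mathbb Z)^D$, $D\in\{1,2\}$, with a regular grid of $N$ points. Map $\ell$ assigns to cell $i$ a place-field center $x_i^\ell$ through a uniformly random bijection onto the grid. The maps $\ell=0,\dots,L$ are independent, and $L=\lfloor\alpha N\rfloor$. The kernel $J_w$ is the indicator of a ball of volume $w$ and radius less than $1/2$.

The configuration space is $\Omega=\{\sigma\in\{0,1\}^N:\sum_i\sigma_i=k\}$, where $f\in(0,1)$ is fixed and $k=fN$ is an integer. Put $v=f(1-f)$ and
$$H=\sum_{\ell=0}^LH_\ell,\qquad H_\ell(\sigma)=\frac1N\sum_{i<j}\big(J_w(x_i^\ell-x_j^\ell)-w_N\big)\sigma_i\sigma_j,$$
where $w_N$ is the mean of $J_w(x_i^\ell-x_j^\ell)$. Up to a constant, $-H$ is the energy of [5]. The Gibbs measure is $\mu\propto e^{\beta H}$, with $\beta=1/T$.

We use the dynamics simulated in [5]. At rate one, an active cell and a silent cell are chosen uniformly, and their states are exchanged according to the Metropolis rule.

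Write $J_w(x-y)=w+\sum_{p\ne0}\lambda_pe_p(x)e_p(y)$ in the real orthonormal Fourier basis, and set
$$\lambda_*=\max_{p\neq0}\lambda_p,\qquad T_*=f\lambda_*.$$

**Standing assumption.** We fix $T_1>T_*$. Throughout, $T\ge T_1$ and $0<\alpha\le\alpha_0$, where $\alpha_0=\alpha_0(T_1,f,w,D)>0$ is sufficiently small.

"For large $N$" means almost surely over the maps, for all sufficiently large $N$. Constants $c,C>0$ do not depend on $N$.

### B. Activity profiles and free-energy landscape

A *profile* is a function $u:\mathbb T\to[0,1]$ with mean $f$. The set $\mathcal P$ of profiles is compact for the norm $\|u\|_*^2=\sum_{p\ne0}\hat u_p^2/|p|^2$. The *amplitude* $\operatorname{amp}(u)=\|u-f\|_*$ measures localization. Let
$$E(u)=\tfrac12\sum_{p\neq0}\lambda_p\hat u_p^2.$$
Since $\lambda_p\to0$, there is an increasing function $\omega$ with $\omega(0+)=0$ such that $|E(u)|\le\omega(\|u\|_*)$ whenever $\|u\|_2\le1$.

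The profile $\rho_\ell(\sigma)$ of a configuration in map $\ell$ equals $\sigma_i$ on the grid cell of $x_i^\ell$. Uniformly in $\sigma$, we have $H_\ell(\sigma)=NE(\rho_\ell(\sigma))+o(N)$.

A *state* is a sequence $\rho=(\rho_0,\rho_1,\dots)$ of profiles, all but finitely many of which equal $f$. We identify a profile $u$ with $(u,f,f,\dots)$ and use the distance $d(\rho,\rho')=\sup_\ell\|\rho_\ell-\rho'_\ell\|_*$. Every configuration has a state $\rho(\sigma)$, and we write
$$B_\delta(\rho)=\{\sigma:d(\rho(\sigma),\rho)<\delta\}.$$
A *relabeling* of $\rho$ moves its nonuniform profiles to any distinct indices in $\{0,\dots,L\}$.

Let $h$ be a bounded random variable and $Z$ an independent standard Gaussian. For $t\ge0$ and $\chi\in[0,v]$, define
$$\Lambda(h,t)=\min_{y\in\mathbb R}\big\{\mathbb E\log(1+e^{h+\sqrt tZ+y})-fy\big\},$$
$$\psi(\chi)=\frac12\sum_{p\ne0}\Big[\frac{\beta\lambda_p(v-\chi)}{1-\beta\lambda_p\chi}-\log(1-\beta\lambda_p\chi)-\beta\lambda_pv\Big],$$
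$$\Psi_\alpha(h)=\Lambda(h,r)+\alpha\psi(\chi)-\frac{r\chi}2,\quad\text{where}\quad\chi=2\partial_t\Lambda(h,r),\quad r=2\alpha\psi'(\chi).\tag{1}$$
The pair $(\chi,r)$ is unique (Appendix C). With $X_\ell$ independent and uniform on $\mathbb T$, put
$$S(\rho)=\Psi_\alpha(0)+\sup_{(h_\ell)}\Big\{\sum_\ell\int h_\ell\rho_\ell-\Psi_\alpha\Big(\sum_\ell h_\ell(X_\ell)\Big)\Big\},\qquad F(\rho)=TS(\rho)-\sum_\ell E(\rho_\ell).\tag{2}$$
The supremum runs over finite families of centered trigonometric polynomials.

For one map, $F$ is the RS functional of [5], extremized over all variables except the profile and shifted by a constant. The Edwards–Anderson parameter is $f-\chi$. The two-map functional appears in [7].

Let $F_{\min}=\inf F$, and define the mountain-pass height
$$\Gamma(\rho,\rho')=\inf_{\text{paths from }\rho\text{ to }\rho'}\ \sup_{\text{path}}F.$$
Paths are continuous in $\mathcal P^m$ for some finite $m$. For one-map states, $\Gamma_1(u,u')$ denotes the same quantity with paths restricted to $\mathcal P$. A *clump* is a local minimum $u$ of $F$ on $\mathcal P$ with $\Gamma_1(u,f)>F(u)$.

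### C. Elementary properties of the landscape

Let $S^0$ and $F^0$ be the functionals (2) at $\alpha=0$. On one map, $S^0$ equals
$$I(u)=\int\Big[u\log\frac uf+(1-u)\log\frac{1-u}{1-f}\Big].$$

**Lemma 1.**

(a) *$S$ is convex and lower semicontinuous on each $\mathcal P^m$. It is unchanged by relabeling or by appending a uniform profile. Moreover $S(f)=0$, $S^0-C\alpha\le S\le S^0+C\alpha$, and*
$$S(\rho,u)\ge S(\rho)+I(u).\tag{3}$$
*If $S(\rho)<\infty$, then $\sum_\ell\|\rho_\ell-f\|_2^2\le1$.*

(b) *There are $\theta_0,c_0>0$ such that $F^0(u)\ge c_0\operatorname{amp}(u)^2$ whenever $\operatorname{amp}(u)\le2\theta_0$. Erasing such a profile from a state lowers $F$ by at least $c_0\operatorname{amp}(u)^2$. In particular, $F$ is lower semicontinuous for $d$.*

(c) *For every $\varepsilon>0$ there is $\delta>0$ such that $d(\rho,\rho')\le\delta$ implies $\Gamma(\rho,\rho')\le\max\{F(\rho),F(\rho')\}+\varepsilon$. The same holds for $\Gamma_1$.*

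(d) *If $F(u)<b<b'\le\Gamma_1(u,f)$, the set $\mathcal W_1=\{u'\in\mathcal P:F(u')\le b,\ \Gamma_1(u,u')<b'\}$ is compact and excludes $f$. Every minimizer of $F$ on $\mathcal W_1$ is a clump.*

*Proof.* (a) Appendix C shows that $|\Psi_\alpha-\Psi_0|\le C\alpha$. It also shows that, for a centered field $h'$ on an additional map,
$$\Psi_\alpha(h)\le\Psi_\alpha(h+h')\le\Psi_\alpha(h)+\Lambda(h',0)-\Lambda(0,0).\tag{4}$$
Taking Legendre transforms gives every assertion but the last. For that one, use $\Psi_\alpha(h)\le\|h\|_2+C$ and scale the $h_\ell$ to infinity in (2).

(b) Convex duality gives $I(u)\ge\int y(u-f)-\frac f2e^{\|y\|_\infty}\|y\|_2^2$ for bounded $y$. Take $y=\Pi(u-f)/f$, where $\Pi$ projects on finitely many modes. If the amplitude is small, we obtain $I(u)\ge(1-\varepsilon)\|\Pi(u-f)\|_2^2/(2f)$.

The remaining modes have small $\lambda_p$ and are controlled by $I(u)\ge2\|u-f\|_2^2$. Since $f\lambda_*<T_1$, this yields $\beta E(u)\le(1-c)I(u)$. The consequences follow from (3).

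(c) Convexity of $S$ gives
$$F\big((1-t)\rho+t\rho'\big)\le(1-t)F(\rho)+tF(\rho')+t(1-t)\sum_\ell\omega(\|\rho_\ell-\rho_\ell'\|_*).\tag{5}$$
Choose $\theta\le\theta_0$ with $\omega(\theta)\le\varepsilon$, and take $\delta\le\theta/2$. In both states, erase one at a time, along segments, the profiles whose index satisfies $\operatorname{amp}(\rho_\ell)\le\theta/2$. Each erasure rises by at most $\varepsilon$ and ends no higher than it began. By (a), at most $4/\theta^2$ profiles remain. Join the two resulting states by a segment, taking $\delta$ so small that $4\omega(\delta)/\theta^2\le\varepsilon$.

(d) By (c), a profile with $F\le b$ that is close enough to $\mathcal W_1$ belongs to $\mathcal W_1$. Hence $\mathcal W_1$ is closed and its minimizers are local minima. Each $u'\in\mathcal W_1$ has $\Gamma_1(u',f)\ge b'$. ∎

We fix $\theta_0$ small enough to meet the requirement of Appendix B as well.

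## III. Statistical mechanics at fixed profiles

Give each configuration the weight $M(\sigma)=e^{\beta H(\sigma)-N\Psi_\alpha(0)}$. For $G:\Omega\to\mathbb R$, let $G_V$ be its $M$-average over a set $V$, and put
$$\mathcal D(G)=\sum_{\sigma\sim\sigma'}\min\{M(\sigma),M(\sigma')\}\,\big(G(\sigma)-G(\sigma')\big)^2.$$
The sum is over pairs differing by one exchange. The Dirichlet form of the dynamics is $\mathcal E=\mathcal D/[k(N-k)M(\Omega)]$.

### A. Weights and absence of hidden barriers

**Proposition 2.** *Fix $\varepsilon,\delta>0$.*

(a) *Let $F(\rho)<\infty$. For large $N$, $M(B_\delta(\rho))\ge e^{-N(\beta F(\rho)+\varepsilon)}$, simultaneously for all relabelings of $\rho$.*

(b) *There is a finite set of states with finite $F$ that has the following property. For large $N$, $\Omega$ is a union of polynomially many sets $V_j$ such that*
$$V_j\subset B_\delta(\rho^j),\qquad M(V_j)\le e^{-N(\beta F(\rho^j)-\varepsilon)},$$
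*where each $\rho^j$ is a relabeling of one of these states.*

In particular, $M(\Omega)=e^{-N\beta F_{\min}+o(N)}$. The proof is in Appendix C.

Call $V\subset\Omega$ *$\delta$-narrow* if, in each map, the profiles of its configurations either lie within $2\delta$ of one another or all have amplitude at most $\theta_0$. Every $B_\delta(\rho)$ is $\delta$-narrow.

**Proposition 3.** *For every $\varepsilon>0$ there is $\delta>0$ such that, for large $N$, every $\delta$-narrow set $V$ and every function $G$ satisfy*
$$\sum_{\sigma\in V}M(\sigma)\big(G(\sigma)-G_V\big)^2\le e^{\varepsilon N}\mathcal D(G).$$

This is the central estimate, and it is proved in Appendix B. It holds at unstable profiles as well as stable ones, and however small the weight of $V$.

### B. Crossing a pass and staying in a well

**Lemma 4.** *For every $\varepsilon>0$, the following holds for all $\delta$ below a threshold that does not depend on the states. Let $\rho,\rho'$ have finite $F$. For large $N$, all joint relabelings of $\rho,\rho'$ and all $G$,*
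$$\big(G_{B_\delta(\rho)}-G_{B_\delta(\rho')}\big)^2\le e^{N(\beta\Gamma(\rho,\rho')+\varepsilon)}\mathcal D(G).$$

*Proof.* If $V'\subset V$ and $V$ is narrow, Proposition 3 and Jensen's inequality give
$$(G_{V'}-G_V)^2\le e^{\varepsilon N}\mathcal D(G)/M(V').\tag{6}$$
Choose finitely many points on a nearly optimal path, with consecutive distances less than $\delta$. The $\delta$-balls around two consecutive points lie in a common $2\delta$-ball. Apply (6) and Proposition 2(a) to each, sum along the path, and rescale $\varepsilon$. ∎

**Lemma 5.** *Let $F(\rho)<b<b'$, and put*
$$\mathcal W=\{\rho':F(\rho')\le b,\ \Gamma(\rho,\rho')<b'\},\qquad V=\{\sigma:d(\rho(\sigma),\mathcal W)<2\delta\}.$$
*Let $\partial V$ be the set of configurations in $V$ with a neighbor outside $V$. For small $\delta$, $M(\partial V)\le e^{-N\beta b+o(N)}$. If the dynamics starts from $\mu$ conditioned on $B_\delta(\rho)$, it leaves $V$ before time $t$ with probability at most $(1+t)e^{-N\beta(b-F(\rho))+o(N)}$. Both bounds are uniform over relabelings.*

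*Proof.* Suppose that a set $V_j$ of Proposition 2(b) meets $\partial V$ and that $F(\rho^j)\le b$. Then $d(\rho^j,\mathcal W)<3\delta$, so $\rho^j\in\mathcal W$ by Lemma 1(c). A point of $\partial V$ would thus lie within $\delta$ of $\mathcal W$. This is impossible, because one exchange moves the state by $o(1)$. The first bound follows.

By stationarity, the exit probability is at most $(1+t)M(\partial V)/M(B_\delta(\rho))$. ∎

## IV. The time scales of the network

### A. Transition rates

A *passage* is a piece of trajectory that leaves $B_\delta(\rho)$ and reaches $B_\delta(\rho')$ before returning. Let $\mathcal R$ be the long-run number of passages per unit time.

**Theorem 1.** *Under the standing assumption, let $\rho\ne\rho'$ have finite $F$, write $\Gamma=\Gamma(\rho,\rho')$, and fix $\varepsilon>0$. For small $\delta$ and large $N$:*

(a) $\big|\frac TN\log\mathcal R+\Gamma-F_{\min}\big|\le\varepsilon$.

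(b) *All but a fraction $e^{-cN}$ of the passages stay within distance $\varepsilon$ of $\{F\le\Gamma+\varepsilon\}$.*

(c) *Suppose that $\rho$ and $\rho'$ minimize $F$, and start from $\mu$ conditioned on $B_\delta(\rho)$. The hitting time $\tau$ of $B_\delta(\rho')$ satisfies $\big|\frac TN\log\tau-(\Gamma-F_{\min})\big|\le\varepsilon$ with probability tending to one.*

*Proof.* (a) By the Dirichlet principle [8], $\mathcal R$ is the minimum of $\mathcal E(G)$ over functions equal to $1$ on $B_\delta(\rho)$ and to $0$ on $B_\delta(\rho')$. This minimum increases with $\delta$, so Lemma 4 gives
$$\mathcal R\ge e^{-N\beta(\Gamma-F_{\min})-o(N)}.\tag{7}$$

For the converse, first suppose that $\Gamma>\max\{F(\rho),F(\rho')\}$. Choose $b<b'$ just below $\Gamma$ in Lemma 5. By Lemma 1(c), $V$ is disjoint from $B_\delta(\rho')$ for small $\delta$. The test function $1_V$ has $\mathcal D(1_V)\le N^2M(\partial V)$, which gives the upper bound.

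Otherwise we may assume that $\Gamma=F(\rho)$. Use the indicator of $B_\delta(\rho)$, Proposition 2(b) and the lower semicontinuity of $F$.

(b) By Proposition 2(b), the excluded configurations have Gibbs probability at most $e^{-N\beta(\Gamma+\varepsilon-F_{\min})+o(N)}$. The rate of passages that visit them is at most twice this probability. Compare with (7).

(c) The function $G(\sigma)=\mathbb P_\sigma(\tau>t)$ vanishes on $B_\delta(\rho')$, and the spectral theorem for the killed dynamics gives $\mathcal E(G)\le1/t$. Lemma 4 therefore yields
$$\mathbb P(\tau>t)^2\le e^{N\beta(\Gamma-F_{\min}+\varepsilon/2)}/t.$$
The lower bound on $\tau$ follows from Lemma 5 if $\Gamma>F_{\min}$, and is trivial otherwise. ∎

### B. Relaxation from an arbitrary configuration

Let $t_{\rm mix}$ be the total-variation mixing time from the worst initial configuration.

**Theorem 2.** *Under the standing assumption, almost surely,*
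$$\lim_{N\to\infty}\frac TN\log t_{\rm mix}=\Delta:=\sup_{\rho,\rho'}\big[\Gamma(\rho,\rho')-F(\rho)-F(\rho')\big]+F_{\min},$$
*where the supremum runs over states with finite $F$.*

*Proof.* Note that $\Delta\ge0$. Appendix A gives $|H|\le CN$, so $t_{\rm mix}$ and $\sup_G\operatorname{Var}_\mu(G)/\mathcal E(G)$ agree up to polynomial factors.

Use the cover of Proposition 2(b), and let $G_j$ be the average of $G$ over $B_\delta(\rho^j)$. For $\sigma\in V_j$ and $\sigma'\in V_{j'}$, split $G(\sigma)-G(\sigma')$ into three differences through $G_j$ and $G_{j'}$. Proposition 3 bounds the outer two and Lemma 4 the middle one. Only finitely many pairs $(\rho^j,\rho^{j'})$ occur up to relabeling. We obtain
$$\operatorname{Var}_\mu(G)\le e^{C\varepsilon N}\frac{\mathcal D(G)}{M(\Omega)}\Big[1+\max_{j,j'}\frac{M(V_j)M(V_{j'})}{M(\Omega)}e^{N\beta\Gamma(\rho^j,\rho^{j'})}\Big]\le e^{N(\beta\Delta+C\varepsilon)}\mathcal E(G).$$

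Conversely, suppose that $\Gamma(\rho,\rho')-F(\rho)-F(\rho')+F_{\min}>0$. Then $\Gamma(\rho,\rho')$ exceeds both $F(\rho)$ and $F(\rho')$. The indicator used in Theorem 1(a) has variance at least $\mu(B_\delta(\rho))\,\mu(B_\delta(\rho'))$, which gives the matching lower bound. ∎

### C. The storage boundary

Say that a configuration *retrieves map $\ell$ at level $\theta$* if its amplitude exceeds $\theta$ in map $\ell$ and is at most $\theta_0$ in every other map. Let $\tau_{\ell,\theta}$ be the first time at which this fails. Define
$$\Delta_1=\sup_{u\in\mathcal P}\big[\Gamma_1(u,f)-F(u)\big].$$
This number involves only the one-map functional of [5]. By Lemma 1(d), it is positive exactly when a clump exists.

**Theorem 3.** *Under the standing assumption, the following hold almost surely.*

(a) *For every $\theta>0$, $\max_{\ell,\sigma}\mathbb E_\sigma\tau_{\ell,\theta}\le e^{N\beta\Delta_1+o(N)}$. In particular, if there is no clump, retrieval ends within time $e^{o(N)}$ from every initial configuration.*

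(b) *If there is a clump, there are $\theta,c>0$ such that, for large $N$, every map $\ell$ has an initial configuration from which $\tau_{\ell,\theta}\ge e^{cN}$ with probability at least $1-e^{-cN}$.*

*Proof.* All estimates are uniform over relabelings, so take $\ell=0$. Let $U$ be the set of configurations that retrieve map $0$.

(a) Let $G$ vanish outside $U$, and take $\delta<\min\{\theta,\theta_0\}$ small. Suppose that $V_j$ meets $U$, and let $u=\rho^j_0$. Lemma 1(b) gives $F(u)\le F(\rho^j)$. The set $(V_j\cap U)\cup B_\delta(u)$ is $\delta$-narrow, and $G=0$ on $B_\delta(f)$. Proposition 3, inequality (6) and Lemma 4 give
$$\sum_{\sigma\in V_j\cap U}M(\sigma)G(\sigma)^2\le e^{C\varepsilon N}\big[1+M(V_j)e^{N\beta\Gamma_1(u,f)}\big]\mathcal D(G)\le e^{N(\beta\Delta_1+C\varepsilon)}\mathcal D(G).$$
Summing over $j$, the lowest eigenvalue $\lambda_U$ of the dynamics killed outside $U$ is at least $e^{-N\beta\Delta_1-o(N)}$. Conclude with $\mathbb P_\sigma(\tau_{0,\theta}>t)\le\mu(\sigma)^{-1/2}e^{-\lambda_Ut}$.

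(b) Take $\mathcal W_1$ and a minimizer $u_*$ as in Lemma 1(d). Choose $c>0$ with $F(u_*)+2c<b$ and $2c<c_0\theta_0^2/4$. Consider any path from $u_*$ on which $F<F(u_*)+2c$. As long as the other amplitudes are at most $\theta_0/2$,
$$F(\rho)\ge F(\rho_0)+c_0\sum_{\ell\ge1}\operatorname{amp}(\rho_\ell)^2.$$
Hence $\rho_0$ stays in $\mathcal W_1$, so $F(\rho_0)\ge F(u_*)$, and no other amplitude can reach $\theta_0/2$.

Apply Lemma 5 at $u_*$ with levels $F(u_*)+c$ and $F(u_*)+2c$. Since $\mathcal W_1$ is at positive distance from $f$, its set $V$ lies in $U$ when $\theta$ and $\delta$ are small. ∎

## V. Reaction paths

### A. The two mechanisms

Let $T_c=\sup_{u\ne f}E(u)/I(u)$ be the melting temperature of a single map at $\alpha=0$. The height of the pass between the same profile in two different maps is
$$\Gamma_{\rm sw}(u)=\Gamma\big((u,f),(f,u)\big).$$
Dissolving the profile and forming it again shows that $\Gamma_{\rm sw}(u)\le\Gamma_1(u,f)$.

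**Theorem 4.**

(a) *Assume that $T_c>T_*$. There is $T_2\in(T_*,T_c)$ such that, for each $T\in[T_2,T_c)$ and all small enough $\alpha>0$, a clump $u$ minimizes $F$ over all states and*
$$\Gamma_{\rm sw}(u)=\Gamma_1(u,f).$$
*The switching time in Theorem 1(c) then has exponent $\beta[\Gamma_1(u,f)-F(u)]$.*

(b) *Let $D=1$, $f=0.1$, $w=0.05$ and $T_*<T\le0.0054$. For all small enough $\alpha>0$, there is a clump $u$ with*
$$\Gamma_{\rm sw}(u)<0\le\Gamma_1(u,f).$$
*For small $\delta$ and large $N$, all but an exponentially small fraction of the passages from $(u,f)$ to $(f,u)$ keep an amplitude above $\theta_0$ in some map at every instant. These passages visit a configuration whose amplitude exceeds $\theta_0$ in two maps.*

*Proof.* By convex duality, $S^0(u,u')$ is the least mutual information between a binary variable $\sigma$ and an independent uniform pair $(X,X')$, subject to $\mathbb E[\sigma|X]=u(X)$ and $\mathbb E[\sigma|X']=u'(X')$.

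(a) For an optimal joint law, $S^0(u,u')-I(u)-I(u')$ is the conditional mutual information of $X$ and $X'$ given $\sigma$. If they were conditionally independent, their joint density would be $1+(u-f)(u'-f)/v$. Data processing and Pinsker's inequality therefore give
$$S^0(u,u')\ge I(u)+I(u')+\frac{\|u-f\|_1^2\,\|u'-f\|_1^2}{2v^2}.\tag{8}$$

Fix $T_1\in(T_*,T_c)$, and choose $\theta\le\theta_0$ with $\omega(\theta)<c_0\theta_0^2$. We claim that, if $T_c-T$ and $\alpha$ are small,
$$\operatorname{amp}(\rho_0)\ge\theta\quad\Longrightarrow\quad F(\rho)\ge F(\rho_0).\tag{9}$$
If $F^0(\rho_\ell)\ge0$ for every $\ell\ge1$, this follows from (3). Otherwise, the maps with $F^0(\rho_\ell)<0$ have amplitude above $\theta_0$. There are at most $\theta_0^{-2}$ of them, and each has $F^0(\rho_\ell)\ge-(T_c-T)\log2$. Keep one of them, remove all the other maps $\ell\ge1$ by (3), and apply (8). This gives $F(\rho)\ge F(\rho_0)+c-C(T_c-T+\alpha)$, which proves (9).

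A state whose amplitudes are all at most $\theta_0$ has $F\ge0$. For $T<T_c$ and small $\alpha$, some profile has $F<0$. By (9) and compactness, $F_{\min}<0$ is attained at a profile $u$ with $\operatorname{amp}(u)>\theta_0$. Every one-map path from $u$ to $f$ crosses amplitude $\theta_0$, so $\Gamma_1(u,f)\ge c_0\theta_0^2$ and $u$ is a clump.

Now follow the coordinate $\rho_0$ of any switching path until its amplitude equals $\theta$, and join it to $f$ by a segment. By (9) and (5), $\Gamma_1(u,f)\le\max\{\Gamma_{\rm sw}(u),\omega(\theta)\}$. The choice of $\theta$ gives the result.

(b) Let $s,s'\in[0,f]$ satisfy $(1-s)(1-s')=1-f$. The event $\{X\in[0,s]\text{ or }X'\in[0,s']\}$ has probability $f$. Let the probability that $\sigma=1$ be $0.82$ on this event and $0.02$ off it. The resulting profiles are
$$u_s=f+0.8(1-s')(1_{[0,s]}-s),\qquad u'_s=f+0.8(1-s)(1_{[0,s']}-s').$$
As $s$ decreases from $f$ to $0$, they trace a path from $(u_f,f)$ to $(f,u_f)$. The mutual information is constant along this path and equals $0.1897\ldots<0.19$.

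Since $\iint_{[0,s]^2}J_w(x-y)\ge ws-w^2/4$,
$$E(u_s)+E(u'_s)\ge0.32\Big[w(1-f)(f-ss')-\frac{w^2}4\big((1-s)^2+(1-s')^2\big)\Big]\ge0.001039.$$
Here we used $ss'\le0.0027$ and $(1-s)^2+(1-s')^2\le1.81$. For $T\le0.0054$ we have $0.19\,T\le0.001026$. Hence $F\le-10^{-5}$ on the whole path when $\alpha$ is small. Lemma 1(d), applied to $u_f$ with $b'<0$, gives a clump $u$ with $\Gamma_{\rm sw}(u)<0$.

Every state with $F<0$ has an amplitude above $2\theta_0$. By Theorem 1(b), typical passages therefore keep an amplitude above $3\theta_0/2$ in some map. When the amplitude in map $0$ first falls below $3\theta_0/2$, it still exceeds $\theta_0$, and so does the amplitude in another map. ∎

### B. Choice of parameters

In $D=1$, $T_*=f\sin(\pi w)/\pi$. This is the instability temperature of the uniform profile at $\alpha=0$, divided by $1-f$. For $w\le f\le 1/2$, testing with an interval of length $f$ gives
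$$T_c\ge\frac{fw-w^2/4-f^2w}{2\,[-f\log f-(1-f)\log(1-f)]}.$$
For $f=0.1$ and $w=0.05$ we get $T_*\approx0.00498$ and $T_c\ge0.0059$, so both parts of Theorem 4 apply. The numerical solution in [5] gives $T_c\approx0.0073$ and a clump up to $T\approx0.008$. If $w\le f\to0$, the bound shows that $T_*/T_c\to0$.

When $T_c>T_*$, both cases of Theorem 3 occur at every small load. For fixed $T\in(T_*,T_c)$ and small $\alpha$, some profile has $F<0$, so a clump exists. On the other hand, the second-derivative bound in Proposition C2 makes $S$ strongly convex in $L^2$, uniformly in $T\ge T_1$. At large $T$, $F$ is therefore convex on $\mathcal P$ and there is no clump.

## VI. Discussion

### A. Relationship with previous studies

The functional $F$ and the two mechanisms are due to Monasson and Rosay [5,7], who obtained them by replica and nucleation arguments. Centonze et al. [9] treated the related model of [4] by interpolation, assuming replica symmetry.

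For the Hopfield model, Newman [10] proved that barriers exist at small extensive load, and the equilibrium free energy is now known at all loads [11]. Metastability with finitely many patterns is analyzed in [12,13]. These results do not bound the lifetime of a memory from above at extensive load. The expression for $\Delta$ is the critical depth of Holley and Stroock [14].

The proofs use several earlier ideas. Local convexity after a Gaussian transformation comes from Bovier and Gayrard [15]. Isolating finitely many condensed memories is standard for the Hopfield model, as in [11]. The two-scale decomposition of the variance follows Bauerschmidt and Bodineau [16]. Related methods for low-rank interactions, fixed magnetization and negative eigenvalues appear in [17–21]. We also use Lorentzian polynomials [22,23], the drift argument of [24], and the Hamilton–Jacobi description of RS solutions [25].

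### B. Conclusion

At small extensive load and for $T>T_*$, cross-talk changes the exponential time scales of the network only through the RS free energy. In this range, the disappearance of the RS clump is a sharp dynamical threshold.

The results have three limitations. The constant $\alpha_0$ is not explicit, so the large-load edge of the clump phase is not covered. Temperatures $T\le T_*$ are excluded. Finally, all times are determined only up to factors $e^{o(N)}$, which hide the smaller barriers that slow a clump within one map [6].

## Appendix A: Estimates on random remappings

An event is *overwhelming* if it fails with probability at most $e^{-cN}$. Polynomially many such events hold simultaneously for large $N$.

Let $P_K=\{p\ne0:|p|_\infty<K\}$. For large $N$, the $e_p$ with $p\in P_K$ are centered and orthonormal on the grid. Let $J^K$ be the Fejér mean of $J_w$, with coefficients $\lambda_p^K$. It is an average of translates of $J_w$ and converges to $J_w$ in $L^2$. For $p\in P_K$, put
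$$z_{\ell p}(\sigma)=\frac1N\sum_i\sigma_ie_p(x_i^\ell),\qquad Y_i(a)=\sum_{\ell,p}a_{\ell p}e_p(x_i^\ell).$$
Then $z_{\ell p}(\sigma)=\widehat{\rho_\ell(\sigma)}_p+o(1)$, and
$$H_\ell(\sigma)=\frac12\sum_{p\in P_K}\lambda^K_p\Big(Nz_{\ell p}^2-\frac{vN}{N-1}\Big)+\frac12\sigma^{\mathsf T}R_\ell^K\sigma.\tag{A1}$$
The matrix $R^K_\ell$ has zero diagonal. Its other entries are $(J_w-J^K)(x_i^\ell-x_j^\ell)/N$ minus their mean.

**Lemma A1.** *Let $x$ be one random map, with $N$ large.*

(i) *If $y$ is centered on the grid and $u\in\mathbb R^N$, then $\mathbb E\exp\sum_iu_iy(x_i)\le\exp(5|u|^2\|y\|_\infty^2)$.*

(ii) *For every $s>0$ and all large enough $K$, $\mathbb E\exp(\pm sNu^{\mathsf T}R^Ku)\le2$ for every unit vector $u$.*

*Proof.* We first compare $x$ with independent positions. Draw $N$ independent uniform grid points, group the indices that have equal values, and choose a uniform representative in each group. Let $\xi_i$ represent the group of $i$, with $\xi$ independent of $x$. The points $X_i=x_{\xi_i}$ are independent and uniform.

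Let $\tilde J$ be $J_w-J^K$ minus its grid average. The law of $\xi$ is invariant under relabeling, and $\tilde J$ has zero row sums and a constant diagonal. Hence, for $i\ne j$,
$$\mathbb E[y(X_i)|x]=c_1y(x_i),\qquad\mathbb E[\tilde J(X_i-X_j)|x]=c_2NR^K_{ij}.$$
Here $c_1=\mathbb P(\xi_i=i)+O(1/N)\ge1/3$ and $c_2=\mathbb P(\xi_i=i,\xi_j=j)+O(1/N)\ge1/8$, as one sees by considering singleton groups. Jensen's inequality and Hoeffding's lemma give (i).

For (ii), it now suffices to bound $\mathbb Ee^{tU}$ for fixed $t$, where $U=\sum_{i<j}u_iu_j\tilde J(X_i-X_j)$. A centered variable $\zeta$ satisfies, for every $b\ge1$,
$$\log\mathbb Ee^{t\zeta}\le t^2\big(\|\zeta\|_\infty^2/b+e^b\,\mathbb E\zeta^2\big).$$
Indeed, the first term suffices if $|t|\,\|\zeta\|_\infty\ge b$, and the second suffices otherwise.

Write $U=\sum_ju_jy_j(X_j)$ with $y_j=\sum_{i<j}u_i\tilde J(X_i-\cdot)$, and set $S_j=\|y_j\|_\infty^2/b+e^b\|y_j\|_2^2$. Successive conditioning gives $\mathbb E\exp(2tU-4t^2\sum_ju_j^2S_j)\le1$. By the Cauchy–Schwarz and Jensen inequalities,
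$$\mathbb Ee^{tU}\le\max_j\big(\mathbb Ee^{4t^2S_j}\big)^{1/2}.$$

The norm $\|y_j\|_\infty$ is at most twice $\sup_{y}|\sum_{i<j}u_i(J_w(X_i-y)-\mathbb EJ_w(X_i-y))|$. Balls form a Vapnik–Chervonenkis class, so Dudley's bound and bounded differences [26] give $\mathbb E\exp(c\|y_j\|_\infty^2)\le2$, uniformly in $K$. Bounded differences also give $\mathbb E\exp(c\|y_j\|_2^2/\|\tilde J\|_2^2)\le2$. Choose $b$ large, and then $K$ large. ∎

**Lemma A2.** *Let $\mathcal L$ be a fixed set of maps, and let $a$ be indexed by $\mathcal L\times P_K$. The following events are overwhelming.*

(i) *For any $\alpha\le1$, $\sum_iY_i(a)^2\le C_KN|a|^2$ for all $a$. For large $K$, also $\|\sum_{\ell\in\mathcal L}R_\ell^K\|\le\varepsilon_K$, where $\varepsilon_K\to0$.*

(ii) *Fix $K,\varepsilon,r_0$, and let $b_0=b_0(K,\varepsilon)$ be large and $\alpha$ small enough. For prescribed 1-Lipschitz functions $\phi_i$,*
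$$\sup_{|a|\le r_0}\Big|\sum_i\big[\phi_i(Y_i(a))-\mathbb E\phi_i(Y_i(a))\big]\Big|\le\varepsilon N,\tag{A2}$$
$$\sup_{|a|\le1}\sum_iY_i(a)^21_{|Y_i(a)|>b_0}\le\varepsilon N,\qquad\sup_{|a|\le1}\sum_iY_i(a)^2\le2N.\tag{A3}$$

*Proof.* Lemma A1(ii) gives $\mathbb P(|u^{\mathsf T}\sum_\ell R_\ell^Ku|>\varepsilon)\le2^{L+2}e^{-s\varepsilon N}$. A net of $9^N$ unit vectors then bounds the operator norm.

By Lemma A1(i), $u\cdot Y(a)$ is sub-Gaussian with constant $C_K$ for unit vectors $u$ and $a$. Take nets in $a$ and in the vectors $u$ with at most $sN$ nonzero entries, for fixed $s\in(0,1]$. Every set of at most $sN$ cells then satisfies
$$\sum_{i\text{ in the set}}Y_i(a)^2\le C_K\big(\alpha+s\log(e/s)\big)N|a|^2.$$
The case $s=1$ completes (i). The case $s=C_K/b_0^2$ gives the first bound in (A3).

A transposition in map $\ell$ changes the sum in (A2) by at most $C_K|a_\ell|$. Maurey's martingale inequality for permutations [27] bounds the deviation probability at fixed $a$ by $2e^{-cN}$, with $c$ independent of $\alpha$. By (i), a net of $e^{O(\alpha N)}$ points suffices, which proves (A2). Applying (A2) to $\min\{y^2,b_0^2\}$ gives the second bound in (A3). ∎

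Part (i) implies that $\sum_{\ell,p}z_{\ell p}(\sigma)^2\le C_K$ for every $\sigma$. Hence $|H|\le CN$. Also, for each $\theta>0$, a configuration has amplitude above $\theta$ in at most a bounded number $m(\theta)$ of maps.

## Appendix B: Absence of hidden barriers

### 1. Truncated maps

Let $\gamma=f\lambda_*/T_1<1$ and $\kappa=(1-\gamma)/4$. Choose $\varepsilon_1\le1/8$ such that
$$\frac\gamma{1-\varepsilon_1/2}\le1-2\kappa,\qquad\frac{(f+3\varepsilon_1)\lambda_*}{T_1}\le1-\kappa.$$
Next choose $K_1$ such that $\|J_w-J^{K_1}\|_2\le\varepsilon_1T_1$ and such that Lemma A1(ii) holds for the value $s=s(\kappa,T_1)$ needed in Lemma C1. Let $A$ be the diagonal matrix on $P_{K_1}$ with entries $A_p=(\beta\max\{\lambda_p^{K_1},0\})^{1/2}$.

Choose $\eta>0$ such that $|\varphi|\le\eta$ implies $\|\sum_pA_p\varphi_pe_p\|_\infty\le\min\{f^2,\kappa\}$. We require of $\theta_0$ that $\operatorname{amp}(\rho_\ell(\sigma))\le\theta_0$ imply $|Az_\ell(\sigma)|\le\eta/2$.

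With $Z$ a standard Gaussian vector, define
$$\Theta_\ell(\sigma)=\mathbb P\big(|Az_\ell(\sigma)+Z/\sqrt N|\le\eta\big),\qquad W_\ell=\Theta_\ell\,e^{\beta H_\ell}.$$
We always have $\Theta_\ell\le1$, and $\Theta_\ell\ge1-e^{-cN}$ when the amplitude in map $\ell$ is at most $\theta_0$. If $\mathcal G_N$ is the law of $Z/\sqrt N$, then
$$\Theta_\ell\,e^{N|Az_\ell|^2/2}=\int_{|\varphi|\le\eta}e^{N\varphi\cdot Az_\ell}\,\mathcal G_N(d\varphi).\tag{B1}$$

Let $\sigma^-$ be obtained from $\sigma$ by silencing a uniformly chosen active cell.

**Proposition B1.** *Let $\mathcal L$ and $\mathcal C$ be disjoint sets of maps, with $|\mathcal C|$ bounded. Let $h\in\mathbb R^N$ satisfy $\|h\|_\infty\le N$. Suppose that $h$ and the maps in $\mathcal C$ are jointly independent of the maps in $\mathcal L$. With overwhelming probability, the measure*
$$\nu(\sigma)\propto e^{h\cdot\sigma}\prod_{\ell\in\mathcal L}W_\ell\prod_{\ell\in\mathcal C}e^{\beta H_\ell-N|Az_\ell|^2/2}$$
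*on $\Omega$ satisfies, for all $G$,*
$$\operatorname{Var}_\nu G\le C_*\,k\,\mathbb E_\nu\operatorname{Var}(G|\sigma^-).\tag{B2}$$
*The constant $C_*$ depends only on $T_1,f,w,D$.*

Expanding the conditional variances in (B2) gives two consequences:
$$\operatorname{Var}_\nu(u\cdot\sigma)\le C_*|u|^2,\qquad\operatorname{Var}_\nu G\le C_*\sum_{\sigma\sim\sigma'}\min\{\nu(\sigma),\nu(\sigma')\}\big(G(\sigma)-G(\sigma')\big)^2.\tag{B3}$$

We use the following known results. Consider a measure on $\Omega$ proportional to $\exp(b\cdot\sigma+\sum_{i<j}J_{ij}\sigma_i\sigma_j)$, with mean vector $m$. Suppose that the matrix with zero diagonal and off-diagonal entries $e^{J_{ij}}$ has exactly one positive eigenvalue.

Every derivative of order $k-2$ of the generating polynomial then has a Hessian congruent, apart from zero rows, to a principal submatrix of this matrix. The polynomial is therefore Lorentzian, hence strongly log-concave [22, Theorems 2.25 and 2.30]. Log-concavity at $(1,\dots,1)$, and the spectral gap $1/k$ of the down-up walk [23, Theorem 1.1], give
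$$\operatorname{Cov}(\sigma)\preceq\operatorname{diag}(m),\qquad\operatorname{Var}G\le k\,\mathbb E\operatorname{Var}(G|\sigma^-).\tag{B4}$$

### 2. Proof of Proposition B1

We use a second cutoff $K\ge K_1$. The symbol $\iota$ denotes an error that can be made arbitrarily small by taking $K$ large, then $\alpha_0$ small, then $N$ large. Constants $C$ do not depend on $K$.

By (B1) and (A1), $\nu$ is a mixture of the measures
$$\nu_\varphi(\sigma)\propto\exp\Big((h+Y(A\varphi))\cdot\sigma+\tfrac12\sigma^{\mathsf T}(Q+R)\sigma\Big).$$
The variable $\varphi=(\varphi_\ell)_{\ell\in\mathcal L}$ ranges over the convex set $\mathcal K=\{|\varphi_\ell|\le\eta\text{ for all }\ell\}$. Here $R=\beta\sum_{\ell\in\mathcal L\cup\mathcal C}R_\ell^K$ and $Q=\mathsf X\operatorname{diag}(q_p)\mathsf X^{\mathsf T}$. The matrix $\mathsf X$ has entries $e_p(x_i^\ell)/\sqrt N$, with $\ell\in\mathcal L\cup\mathcal C$ and $p\in P_K$, and
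$$q_p=\beta\lambda_p^K-A_p^2\in[-\beta,\varepsilon_1].$$

The mixing measure is $\pi\propto1_{\mathcal K}e^{-N\Phi}$, where $\Phi(\varphi)$ is $|\varphi|^2/2$ minus $N^{-1}$ times the log partition function of $\nu_\varphi$. If $m$ is the mean of $\nu_\varphi$, then
$$\nabla\Phi=\varphi-Az(m),\qquad\nabla^2\Phi=\mathrm{Id}-N\operatorname{Cov}_{\nu_\varphi}(Az).$$

*Step 1: every $\nu_\varphi$ satisfies (B4).* Lemma A2 gives $\|R\|\le\iota$ and $\|\mathsf X\|^2\le2$. Moreover $(\mathsf X\mathsf X^{\mathsf T})_{ii}\le\iota$. Therefore $Q\preceq2\varepsilon_1\mathrm{Id}$, $|Q_{ii}|\le\iota$, and every row of $J=Q+R$ has squared norm at most $\iota$.

Since $|e^{J_{ij}}-1-J_{ij}|\le J_{ij}^2$, the zero-diagonal matrix $(e^{J_{ij}}-1)$ has all its eigenvalues below $2\varepsilon_1+\iota<1$. Adding $\mathbf 1\mathbf 1^{\mathsf T}-\mathrm{Id}$ to it produces exactly one positive eigenvalue.

*Step 2: a mean-field approximation of $m$.* Let $m^*$ maximize the sum of the binary entropies of the coordinates plus $(h+Y(A\varphi))\cdot m^*+\frac12m^{*\mathsf T}Qm^*$, over the points of $[0,1]^N$ with sum $k$. With $g(y)=1/(1+e^{-y})$,
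$$m^*_i=g\big(h_i+Y_i(A\varphi)+(Qm^*)_i+\text{const}\big).$$
Let $P$ be the product measure with means $m^*$. Then $\nu_\varphi\propto Pe^U1_\Omega$, where
$$U=\tfrac12(\sigma-m^*)^{\mathsf T}Q(\sigma-m^*)+\tfrac12\sigma^{\mathsf T}R\sigma.$$

An integer mean of a sum of independent Bernoulli variables is a mode, so $P(\Omega)\ge1/(N+1)$. By Pinsker's inequality in each coordinate, the mean of $P(\cdot|\Omega)$ is within $O(\sqrt{\log N})$ of $m^*$. Both $P(\cdot|\Omega)$ and $\nu_\varphi$ satisfy (B4), so $|\operatorname{Tr}(Q\operatorname{Cov})|\le\iota N$ for each. Jensen's inequality gives $\log\mathbb E_P[e^U1_\Omega]\ge-\iota N$. Consequently
$$2|m-m^*|^2\le\mathrm{KL}(\nu_\varphi\|P)\le\mathbb E_{\nu_\varphi}U+\iota N\le\varepsilon_1|m-m^*|^2+\iota N,$$
and $|m-m^*|^2\le\iota N$.

*Step 3: inward drift.* We show that, throughout $\mathcal K$,
$$\varphi\cdot\nabla\Phi\ge2\kappa|\varphi|^2-\iota.\tag{B5}$$
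Since $|Az(m)|\le C$, we may assume that $|\varphi|\le C$.

Write $m_i^*=g(h_i'+Y_i(a))$, where $a=A\varphi+qz^*$ and $z^*$ is the restriction of $z(m^*)$ to $\mathcal L$. The vector $a$ is bounded. The field $h'$ is $h$ plus a constant plus a combination of finitely many modes of the maps in $\mathcal C$. It lies within $1/N$, coordinatewise, of a set of polynomial size that is independent of the maps in $\mathcal L$. We may therefore use (A2) as if $h'$ were fixed.

Apply (A2) to $\log(1+e^{h_i'+y})$. Its empirical average and the expectation of that average both have bounded Hessians in $a$, so their gradients are close. Thus $|z^*-\bar z|\le\iota$, where $\bar z_\ell$ is the vector of Fourier coefficients, on the grid, of
$$\bar u_\ell(x)=g_\ell(y_\ell(x)),\qquad y_\ell=\sum_pa_{\ell p}e_p,\qquad g_\ell(y)=\frac1N\sum_i\mathbb E\,g\Big(y+h_i'+\sum_{\ell'\ne\ell}y_{\ell'}(X_{\ell'})\Big).$$
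The $X_{\ell'}$ are independent uniform grid points. All the $\bar u_\ell$ have the same mean $f'$, and (A2) applied to $g$ gives $|f'-f|\le\iota$.

Put $j(u)=(u-f')(\operatorname{logit}u-\operatorname{logit}f')$, so that $j(u)\ge4(u-f')^2$. Let $\mathcal J$ be the sum over $\ell$ of the grid averages of $j(\bar u_\ell)$. Then $|\bar z|^2\le\mathcal J/4$.

Jensen's inequality gives $g_\ell'\le g_\ell(1-g_\ell)$, so $\operatorname{logit}g_\ell$ is increasing and 1-Lipschitz. Hence $j(\bar u_\ell)\le(\bar u_\ell-f')(y_\ell-g_\ell^{-1}(f'))$. Averaging and summing,
$$\mathcal J\le a\cdot\bar z\le\varphi\cdot A\bar z+\varepsilon_1\mathcal J/4+\iota.\tag{B6}$$

For $|y|\le f^2$ we also have
$$y(u-f')\le\tfrac12j(u)+\tfrac12fy^2.$$
Indeed, if $|u-f'|\le f^2/2$, the logit has slope at least $1/f$ between $u$ and $f'$. Otherwise $y(u-f')\le2(u-f')^2$. Taking $y=\sum_pA_p\varphi_{\ell p}e_p$ gives
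$$\varphi\cdot A\bar z\le\tfrac12\mathcal J+\tfrac12\gamma|\varphi|^2.$$
Together with (B6), this yields $\varphi\cdot A\bar z\le(1-2\kappa)|\varphi|^2+\iota$ and $|\bar z|\le|\varphi|+\iota$. Step 2 now gives (B5). We also obtain $|a|\le C|\varphi|+\iota$.

*Step 4: convexity near the origin.* For $|\varphi|\le\delta_0$, Steps 2 and 3 give $|m-g(h')|\le(C\delta_0+\iota)\sqrt N$. Take $b_0=b_0(K_1,\varepsilon_1)$ in (A3). Every unit vector $a'$ indexed by $\mathcal L\times P_{K_1}$ satisfies
$$\frac1N\sum_im_iY_i(a')^2\le\frac1N\sum_ig(h'_i)\min\{Y_i(a')^2,b_0^2\}+b_0^2(C\delta_0+\iota)+\varepsilon_1\le f+3\varepsilon_1.$$
The last inequality uses (A2) and holds for a small $\delta_0$ chosen before $K$. By (B4), $\nabla^2\Phi\succeq\kappa\,\mathrm{Id}$ on the convex set $\mathcal K_0=\mathcal K\cap\{|\varphi|\le\delta_0\}$.

*Step 5: a Poincaré inequality for $\pi$.* Let $\phi$ be smooth. The divergence of $\phi^2\varphi\,e^{-N\Phi}$ has a nonnegative integral over $\mathcal K$, and $\mathcal K$ has dimension at most $\iota N$. By (B5) and Young's inequality,
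$$\mathbb E_\pi\big[\phi^2(\kappa|\varphi|^2-\iota)\big]\le\frac{\mathbb E_\pi|\nabla\phi|^2}{\kappa N^2}.$$
Once $\iota\le\kappa\delta_0^2/2$, this implies
$$\mathbb E_\pi[\phi^2;\mathcal K\setminus\mathcal K_0]\le\mathbb E_\pi[\phi^2;\mathcal K_0]+CN^{-2}\,\mathbb E_\pi|\nabla\phi|^2.$$
Center $\phi$ on $\mathcal K_0$ and apply the Brascamp–Lieb inequality [28] there. We get $\operatorname{Var}_\pi\phi\le3\,\mathbb E_\pi|\nabla\phi|^2/(\kappa N)$.

*Step 6: conclusion.* Take $\phi(\varphi)=\mathbb E_{\nu_\varphi}G$. Its gradient is $N\operatorname{Cov}_{\nu_\varphi}(G,Az)$, so (B4) and (A3) give $|\nabla\phi|^2\le CN\operatorname{Var}_{\nu_\varphi}G$. Therefore
$$\operatorname{Var}_\nu G\le C_*\mathbb E_\pi\operatorname{Var}_{\nu_\varphi}G\le C_*k\,\mathbb E\operatorname{Var}(G|\sigma^-,\varphi)\le C_*k\,\mathbb E\operatorname{Var}(G|\sigma^-).\qquad∎$$

### 3. Proof of Proposition 3

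Let $V$ be $\delta$-narrow with $\delta<\theta_0/4$. Let $\mathcal C$ be the set of maps in which some configuration of $V$ has amplitude above $\theta_0$. Every configuration of $V$ has amplitude above $\theta_0/2$ in these maps, so $|\mathcal C|\le m(\theta_0/2)$.

Choose points $\zeta_\ell$ in a fixed finite grid such that $|Az_\ell-\zeta_\ell|\le C\delta$ on $V$ for $\ell\in\mathcal C$. The weight
$$M'(\sigma)=M(\sigma)\prod_{\ell\notin\mathcal C}\Theta_\ell(\sigma)\prod_{\ell\in\mathcal C}e^{-N|Az_\ell(\sigma)-\zeta_\ell|^2/2}$$
has the form treated in Proposition B1, and there are polynomially many choices of $(\mathcal C,\zeta)$. We have $M'\le M$ everywhere and $M'\ge\frac12e^{-C\delta^2N}M$ on $V$. The second inequality in (B3) finishes the proof. ∎

## Appendix C: Replica-symmetric free energy

### 1. Adding one map

**Lemma C1.** *There is $s>0$ such that $\mathbb EW_\ell(\sigma)^{1+s}$ and $\mathbb EW_\ell(\sigma)^{-s}$ are bounded uniformly in $N$ and $\sigma$. Let $\langle\cdot\rangle$ be a probability measure on $\Omega$ that is independent of map $\ell$, with mean $m$ and covariance at most $C_*\mathrm{Id}$. Then, averaging over map $\ell$ and uniformly over such measures,*
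$$\mathbb E\log\langle W_\ell\rangle=\psi(\chi_N)+o(1),\qquad\chi_N=\frac1N\sum_im_i(1-m_i).$$

*Proof.* The quantity $N\varphi\cdot Az_\ell$ is a sum of $k$ values sampled without replacement. The population is centered, is bounded by $\kappa$, and has variance at most $\beta\lambda_*|\varphi|^2$. Hoeffding's comparison with independent sampling [29] gives
$$\|e^{N\varphi\cdot Az_\ell}\|_{1+\kappa}\le\exp\Big(\tfrac N2(1+\kappa)e^{\kappa(1+\kappa)}\gamma|\varphi|^2\Big).$$
Since $(1+\kappa)e^{\kappa(1+\kappa)}\gamma<1$, Minkowski's inequality bounds the integral (B1) in $L^{1+\kappa}$.

By (A1), the remaining factor of $W_\ell$ is at most $C\exp(\beta\sigma^{\mathsf T}R^{K_1}_\ell\sigma/2)$. Hölder's inequality and Lemma A1(ii) bound $W_\ell$ in $L^{1+\kappa/2}$.

By symmetry, the integral (B1) is at least $1/2$. Hence $W_\ell\ge c\exp(-CN|z_\ell|^2+\beta\sigma^{\mathsf T}R_\ell^{K_1}\sigma/2)$, and Lemma A1 bounds a small negative moment.

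For the last assertion, pass to a subsequence on which $\chi_N\to\chi$. Take independent replicas $\sigma^a$ from $\langle\cdot\rangle$. By the covariance bound, $N^{-1}\sum_i(\sigma_i^a-f)(\sigma_i^b-f)$ tends to $v-\chi$ in probability for $a\ne b$. It equals $v$ for $a=b$.

The combinatorial central limit theorem [29] shows that the variables $\sqrt Nz_{\ell p}(\sigma^a)$ converge jointly to $\sqrt{v-\chi}\,Z_p+\sqrt\chi\,Z_p^a$, with independent standard Gaussians. Also $\Theta_\ell\to1$ in probability, and Lemma A1(ii) makes the last term of (A1) negligible as $K\to\infty$. Thus the $W_\ell(\sigma^a)$ converge jointly in law to
$$W^a=\exp\Big(\frac\beta2\sum_p\lambda_p\big[(\sqrt{v-\chi}\,Z_p+\sqrt\chi\,Z_p^a)^2-v\big]\Big).$$

By the moment of order $1+s$, averages over many replicas approximate $\langle W_\ell\rangle$ in $L^1$, uniformly in $N$. So $\langle W_\ell\rangle$ converges in law to $\mathbb E[W^1|(Z_p)]$. Jensen's inequality transfers both moment bounds to $\langle W_\ell\rangle$, whose logarithm is therefore uniformly integrable. Gaussian integration gives $\mathbb E\log\mathbb E[W^1|(Z_p)]=\psi(\chi)$. ∎

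### 2. Identification of the limit

**Proposition C2.** *Let $h^N\in\mathbb R^N$ have uniformly bounded entries, with empirical law converging to the law of $h$. To any fixed accuracy, with overwhelming probability,*
$$\frac1N\log\sum_{\sigma\in\Omega}e^{h^N\cdot\sigma}\prod_{\ell=1}^{\alpha N+O(1)}W_\ell(\sigma)\ \longrightarrow\ \Psi_\alpha(h).$$
*The function $s\mapsto\Psi_\alpha(h+sh')$ is convex, with second derivative at most $C_*\mathbb E(h')^2$.*

*Proof.* Add to $h^N$ a field $\sqrt t\,Z$, with $Z$ a standard Gaussian vector. Call the resulting left-hand side $p_N(\alpha,t)$, for $\alpha\in[0,\alpha_0]$.

Reveal the maps one at a time. By Lemma C1, the martingale differences of $Np_N$ have uniformly bounded exponential moments. Bernstein's inequality and Gaussian concentration show that $p_N$ concentrates with overwhelming probability. Its expectation is Lipschitz in $(\alpha,t)$ up to $O(1/N)$. Let $p$ be a subsequential limit of $\mathbb Ep_N$.

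As a function of $\sqrt t$, $p_N$ is convex, with derivative $Z\cdot m/N$ and second derivative $\operatorname{Var}(Z\cdot\sigma)/N$. By (B3), $p$ has a bounded second derivative in $\sqrt t$. Convexity then shows that $\partial_tp$ is jointly continuous for $t>0$, and that $Z\cdot m/N\to2\sqrt t\,\partial_tp$ in probability.

Two Gaussian integrations by parts give
$$\mathbb E\big(Z\cdot m-\sqrt t\,N\chi_N\big)^2\le\mathbb E|m|^2+t\,\mathbb E\operatorname{Tr}(\operatorname{Cov}(\sigma)^2)=O(N).$$
Hence $\chi_N\to2\partial_tp$. Summing Lemma C1 over the maps, we find that $p$ is $C^1$ for $t>0$ and
$$\partial_\alpha p=\psi(2\partial_tp),\qquad p(0,t)=\Lambda(h,t).\tag{C1}$$
The initial condition follows from $P(\Omega)\ge1/(N+1)$ for a product measure with mean activity $f$.

We now solve (C1). We have $2\partial_t\Lambda=\mathbb Eg'\in[0,v]$, and the bounds $|g''|,|g'''|\le g'$ give $|2\partial_t^2\Lambda|\le1/4$. Moreover
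$$\psi'(\chi)=\frac{v-\chi}2\sum_p\frac{\beta^2\lambda_p^2}{(1-\beta\lambda_p\chi)^2}\ge0,$$
and $\psi''$ is bounded on $[0,v]$. For small $\alpha_0$, the system $\chi=2\partial_t\Lambda(h,t+r)$, $r=2\alpha\psi'(\chi)$ is therefore a contraction. The function
$$\bar p=\Lambda(h,t+r)+\alpha\psi(\chi)-r\chi/2$$
satisfies $\partial_t\bar p=\chi/2$ and $\partial_\alpha\bar p=\psi(\chi)$, so it solves (C1).

The difference obeys $\partial_\alpha(p-\bar p)=b\,\partial_t(p-\bar p)$, with $b$ continuous, bounded and nonnegative. It is constant along solutions of $dt/d\alpha=-b$. Traced back to $\alpha=0$, these curves stay in $t>0$. Thus $p=\bar p$, and letting $t\to0$ gives (1). The second-derivative bound passes to the limit from (B3). ∎

Equation (C1) also gives $|\Psi_\alpha-\Psi_0|\le C\alpha$. To prove (4), let $x'$ be an additional random map. Jensen's inequality, used in both directions, gives
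$$0\le\mathbb E_{x'}\log\big\langle e^{\sum_ih'(x_i')\sigma_i}\big\rangle\le\log\mathbb E_{x'}e^{\sum_ih'(x_i')\sigma_i}=N\big[\Lambda(h',0)-\Lambda(0,0)\big]+o(N).$$

### 3. Proof of Proposition 2

Let $\mathcal C$ be a set of $m$ maps. By Maurey's inequality, the empirical law of $(x_i^\ell)_{\ell\in\mathcal C}$ is close to uniform with overwhelming probability. Apply Proposition C2 to the remaining maps and to a countable dense family of trigonometric fields on the maps of $\mathcal C$. Its conclusion holds simultaneously for all $\mathcal C$ of size $m$.

The limit is differentiable in the fields. The Gärtner–Ellis theorem and a projective limit [30] give a large deviation principle on $\mathcal P^m$, with rate $S$, under the weight $e^{-N\Psi_\alpha(0)}\prod_{\ell\notin\mathcal C}W_\ell$. By Varadhan's lemma, the weight
$$M_{\mathcal C}=M\prod_{\ell\notin\mathcal C}\Theta_\ell$$
obeys the principle with rate $\beta F$, uniformly in $\mathcal C$.

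(a) Let $\mathcal C$ contain the nonuniform profiles of $\rho$. The set $V$ of configurations within $\delta$ of $\rho$ in these maps has $M_{\mathcal C}(V)\ge e^{-N\beta F(\rho)-o(N)}$.

For $\ell\notin\mathcal C$, let $\langle\cdot\rangle$ be the normalized restriction of $M_{\mathcal C}/W_\ell$ to $V$. It is independent of map $\ell$. The fraction of $M_{\mathcal C}(V)$ carried by configurations with amplitude at least $\delta$ in map $\ell$ is
$$\big\langle W_\ell1_{\operatorname{amp}(\rho_\ell(\sigma))\ge\delta}\big\rangle\big/\langle W_\ell\rangle.$$
For fixed $\sigma$, this event has probability at most $e^{-cN}$, by Lemma A1(i). The two moment bounds of Lemma C1 then make the ratio exponentially small with overwhelming probability. Summing over $\ell$ and using $M\ge M_{\mathcal C}$ proves (a).

(b) Put $\theta=\min\{\delta/2,\theta_0\}$ and $m=m(\theta)$, and cover $\mathcal P^m$ by finitely many closed balls of radius $\delta/3$. For each ball and each $\mathcal C$ of size $m$, let $V_j$ consist of the configurations whose profiles in $\mathcal C$ lie in the ball and whose other amplitudes are at most $\theta$. These sets cover $\Omega$, and $M\le2M_{\mathcal C}$ on each of them.

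Take $\rho^j$ to minimize $F$ on the ball. The large deviation upper bound gives the required estimate. If $F$ is infinite on the ball, then $V_j$ is empty for large $N$, because every configuration has weight at least $e^{-CN}$. ∎

## References

[1] J. O'Keefe and J. Dostrovsky, Brain Res. **34**, 171 (1971).

[2] J. L. Kubie and R. U. Muller, Hippocampus **1**, 240 (1991).

[3] K. Jezek et al., Nature **478**, 246 (2011).

[4] F. P. Battaglia and A. Treves, Phys. Rev. E **58**, 7738 (1998).

[5] R. Monasson and S. Rosay, Phys. Rev. E **87**, 062813 (2013), arXiv:1304.1457.

[6] R. Monasson and S. Rosay, Phys. Rev. E **89**, 032803 (2014).

[7] R. Monasson and S. Rosay, Phys. Rev. Lett. **115**, 098101 (2015), arXiv:1507.05725.

[8] A. Bovier and F. den Hollander, *Metastability: A Potential-Theoretic Approach* (Springer, 2015).

[9] M. S. Centonze, A. Treves, E. Agliari and A. Barra, arXiv:2408.13856.

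[10] C. M. Newman, Neural Networks **1**, 223 (1988).

[11] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, arXiv:2611.03306.

[12] G. Biroli and R. Monasson, arXiv:cond-mat/9804099.

[13] M. Shkolnikov, arXiv:0903.3050.

[14] R. Holley and D. Stroock, Commun. Math. Phys. **115**, 553 (1988).

[15] A. Bovier and V. Gayrard, Probab. Theory Relat. Fields **107**, 61 (1997).

[16] R. Bauerschmidt and T. Bodineau, J. Funct. Anal. **276**, 2582 (2019).

[17] F. Koehler, H. Lee and A. Risteski, in *Proceedings of COLT* (2022).

[18] R. Bauerschmidt, T. Bodineau and B. Dagallier, arXiv:2310.04609.

[19] N. Anari, F. Koehler and T.-D. Vuong, arXiv:2407.16104.

[20] D. Mikulincer and Y. Sohn, arXiv:2512.22803.

[21] S. Kumar, P. Sarkar, K. Tian and Y. Zhu, arXiv:2609.08873.

[22] P. Brändén and J. Huh, Ann. of Math. **192**, 821 (2020).

[23] N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, Ann. of Math. **199**, 259 (2024).

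[24] D. Bakry, F. Barthe, P. Cattiaux and A. Guillin, Electron. Commun. Probab. **13**, 60 (2008).

[25] F. Guerra, Fields Inst. Commun. **30**, 161 (2001).

[26] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[27] B. Maurey, C. R. Acad. Sci. Paris Sér. A **288**, 679 (1979).

[28] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[29] W. Hoeffding, Ann. Math. Statist. **22**, 558 (1951); J. Amer. Statist. Assoc. **58**, 13 (1963).

[30] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998).
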